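# Angle-Based Shape Determination of Large Well-Shaped Triangulations under Fixed Gaussian Noise with Application to Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what noisy angles reveal about the shape of a large network. The sensing graph is a simplicial mesh with $n$ vertices and well-shaped cells of comparable size. The unknown configuration is an arbitrary bounded distortion of a reference drawing. Each triangle angle is measured once, with independent Gaussian noise of known, fixed variance $\sigma^2$. We prove that, for every $\sigma$, the configuration can be recovered as $n\to\infty$ up to a conformal map, which is a Möbius transformation in dimension $d\ge3$. In the plane the conformal factor cannot be recovered. For outlines of bounded total turning, we construct an estimator whose subsequential limits in the interior are the true shape distorted by a random locally conformal map, the logarithm of whose derivative is Gaussian. For asymptotically equilateral lattices this logarithm is $\gamma\sum_k\zeta_kw^k/\sqrt k$, with standard complex Gaussians $\zeta_k$ and $\gamma^2=4\sigma^2/(\sqrt3\pi)$. This law is asymptotically optimal. Consistent planar localization requires the number of anchors to tend to infinity, and arbitrarily slow growth suffices with suitable placement. For $d\ge3$, it suffices to have $d+1$ uniformly affinely independent anchors.

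## 1 Introduction

In angle-based formation control and network localization, agents measure the angles subtended by their neighbors and have no common coordinate frame or unit of length. The basic question is how much of the shape of the network these measurements contain.

For exact measurements, this is the subject of angle rigidity theory. Jing, Zhang, Lee and Wang [1] related planar angle rigidity to bearing rigidity [2], and proved that angles determine a strongly nondegenerate triangulated Laman framework up to similarity. Later work treats signed angles [3], localization [4], generic Laman frameworks [5] and pose estimation in space [6]. For a planar framework determined by its angles, three noncollinear anchors locate every agent [4]. The realizability constraints on angles have also been used for denoising [7].

For noisy measurements, one needs to know how errors accumulate in a large network. This is well understood for relative positions [8], where the model is linear, and it has been studied for relative orientations [9]. For angles, geodesy and photogrammetry provide linearized error analyses of regular chains and blocks [10–12]. They show that large networks with few control points are weak. Conformal deformations are also known to be the soft modes of certain mechanical lattices [13].

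A linearized analysis describes the limit $\sigma\to0$ for a given network. It does not describe a growing network built from given sensors, because second-order errors may accumulate across the many triangles between distant agents. Moreover, the number of unknowns is proportional to the number of measurements, as in the problem of Neyman and Scott [14], so no individual triangle is ever learned. We know of no earlier result that identifies the recoverable part of the shape in this regime.

This paper treats the nonlinear problem with $\sigma$ fixed and $n\to\infty$. We assume a well-shaped mesh, a configuration of bounded distortion, and independent Gaussian noise of known variance. The contributions are the following.

(i). In every dimension and at every noise level, the configuration can be recovered up to a conformal map; see Theorem 1.

(ii). In the plane, if the outline has bounded total turning, the remaining error of our estimator is asymptotically a random locally conformal map. We compute its law exactly for asymptotically equilateral lattices; see Theorem 2.

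(iii). On conformal images of an equilateral lattice this law is optimal. The limit behavior of any other estimator can be reproduced by post-processing ours; see Theorem 3.

(iv). No bounded number of anchors gives consistent localization in the plane, whereas $d+1$ uniformly affinely independent anchors do so for $d\ge3$; see Theorem 4.

Several ideas in the proofs come from elsewhere. Unbiased estimation of polynomial approximants is from [15, 16]. Finding a scale at which a Lipschitz map is nearly affine is the principle of quantitative differentiation [17]. Recovering a planar shape from its conformal structure and boundary curvature goes back to Schwarz and Christoffel [18] and is used in geometry processing [19]. The exponential of the Gaussian series in the abstract is known as holomorphic multiplicative chaos [20].

Section 2 introduces the model and the tools. Section 3 presents the theory, Section 4 applies it to localization, and Section 5 concludes. The two longer proofs are in the appendices.

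*Notations:* We identify $\mathbb R^2$ with $\mathbb C$. The open unit disc is $\mathbb D$, and $\partial,\bar\partial$ are the Wirtinger derivatives. For a matrix, $\|\cdot\|$ is the operator norm, and $\mathrm{CO}(d)=\{\lambda R:\lambda>0,\ R\in \mathrm{SO}(d)\}$. For a function, $\|\cdot\|_r$ is the $L^r$ norm. Positive constants $c,C$ depend only on the quantities $\Omega,\alpha,L$ introduced below, unless stated otherwise, and $a\asymp b$ means $cb\le a\le Cb$. Convergence in law is written $\Rightarrow$.

## 2 Preliminaries

**Assumption 1.** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded open convex polytope, and $\alpha>0$ is fixed. For each $n$ in an infinite set of integers, $(\mathcal G_n,p)$ is the framework of a known simplicial mesh of $\bar\Omega$ with $n$ vertices. With $h=n^{-1/d}$, every cell has diameter at most $h/\alpha$ and contains a ball of radius $\alpha h$.

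The mesh is *equilateral* if $d=2$ and all cells are equilateral triangles. The configuration $p$ is only a reference drawing of the sensing graph. The true configuration $q$ is identified with the map $f_q:\bar\Omega\to\mathbb R^d$ that is affine on each cell and satisfies $f_q(p_i)=q_i$.

For a triangle $T$ of the mesh and a vertex $i\in T$, let $\theta_{T,i}(q)$ be the unsigned angle of $T$ at $i$. The measurements are

$$y_{T,i}=\theta_{T,i}(q)+\sigma\xi_{T,i},\tag{1}$$

where the $\xi_{T,i}$ are independent standard normal variables and $\sigma>0$ is known. For $d=2$, put $c_i=2\pi$ at interior vertices and $c_i=\pi$ at boundary vertices, and define the *turning* at $i$ by

$$\kappa_i=c_i-\sum_{T\ni i}\theta_{T,i}(q).$$

**Definition 1.** For $L\ge1$, $\mathcal P_n(L)$ is the set of configurations $q$ such that:

- $|f_q|\le L$, and $f_q$ is locally injective in $\Omega$;
- on every cell, $\nabla f_q$ has positive determinant and singular values in $[1/L,L]$;
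- if $d\ge3$, then $|f_q(x)-f_q(x')|\ge|x-x'|/L$ for all $x,x'$.

For $d=2$, $\mathcal P_n^\circ(L)$ is the subset on which $\sum_i|\kappa_i|\le L$.

The bound $L$ is arbitrary, and the distortion may change from each cell to the next. In the plane, $\kappa_i=0$ at interior vertices, and a convex outline has $\sum_i|\kappa_i|=2\pi$. The maps $f_q$ are bounded and $L$-Lipschitz, so every sequence of them has a uniformly convergent subsequence.

We will use three classical results. For $d=2$, fix $z_0\in\Omega$ and $z_1\in\partial\Omega$. A homeomorphism $g:\bar\Omega\to\bar{\mathbb D}$ is *normalized* if $g(z_0)=0$ and $g(z_1)=1$.

**Lemma 1** [21]. If $u,v$ are $\mathbb R^d$-valued maps with Lipschitz constants at most $C$, and $\varphi$ is smooth with compact support in their domain, then

$$\Big|\int\varphi\,(\det\nabla u-\det\nabla v)\Big|\le C'\|u-v\|_\infty\|\nabla\varphi\|_1 .$$

In particular, Jacobians converge weakly under uniform convergence with bounded Lipschitz constants.

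**Lemma 2** [22]. Let $d=2$, and let $f$ be Lipschitz on $\bar\Omega$ with $0<\|\nabla f\|^2\le K\det\nabla f$ almost everywhere. There is a unique normalized $K$-quasiconformal map $g$ such that $f=G\circ g$ with $G$ holomorphic in $\mathbb D$. It depends only on $\bar\partial f/\partial f$, and for smooth $u$,

$$K^{-1}\|\nabla u\|_2^2\le\|\nabla(u\circ g)\|_2^2\le K\|\nabla u\|_2^2 .$$

The normalized $K$-quasiconformal maps form a compact set in the uniform norm, and their inverses are equicontinuous.

**Lemma 3** (Liouville's theorem [21]). For $d\ge3$, a bi-Lipschitz map of a domain whose gradient lies in $\mathrm{CO}(d)$ almost everywhere is the restriction of an orientation-preserving Möbius transformation.

## 3 Shape determination from noisy angles

In this section we split a planar shape into two parts. The first can be recovered with vanishing error, and the second retains a Gaussian error.

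### 3.1 Conformal coordinates of a planar shape

For $d=2$ and $q\in\mathcal P_n(L)$, write $f_q=G\circ g_q$ as in Lemma 2. Local injectivity gives $G'\ne0$, so we may define

$$\Lambda_q(w)=\log\frac{G'(w)}{G'(0)}=\sum_{k\ge1}\Lambda_k(q)\,w^k .$$

Up to a translation, rotation and scaling, $f_q$ is the map

$$x\mapsto\int_0^{g_q(x)}e^{\Lambda_q(w)}\,dw.\tag{2}$$

We call $(g_q,\Lambda_q)$ the *conformal coordinates* of $q$. Knowing $g_q$ means knowing the shape up to a conformal map.

**Lemma 4.** Let $q^n\in\mathcal P_n(L)$ and $f_{q^n}\to f$ uniformly. Then $f=G\circ g$ as in Lemma 2 with $G'\neq0$, so $f$ has conformal coordinates $(g,\Lambda)$. Moreover, $g_{q^n}\to g$ uniformly and $\Lambda_{q^n}\to\Lambda$ locally uniformly.

**Proof.** By Lemma 1, $\det\nabla f\ge L^{-2}$, so Lemma 2 applies with $K=L^4$. Along any subsequence on which $g_{q^n}\to g_*$, the holomorphic maps $f_{q^n}\circ g_{q^n}^{-1}$ converge uniformly to $f\circ g_*^{-1}$. Uniqueness gives $g_*=g$, so the whole sequence converges. Since $G$ is nonconstant, Hurwitz's theorem gives $G'\ne0$, and the logarithms converge. $\square$

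The next lemma is the Schwarz–Christoffel formula [18]. We include the argument because our polygons may overlap themselves. For a function $\varphi$ on $\bar\Omega$, write $\kappa(\varphi)=\sum_i\kappa_i\varphi(p_i)$.

**Lemma 5.** For $q\in\mathcal P_n(L)$ and $k\ge1$, we have $\Lambda_k(q)=\kappa(\bar g_q^{\,k})/(\pi k)$.

**Proof.** Near an inner point of a boundary edge, $f_q$ is a homeomorphism onto one side of a segment. Hence $G$ continues by reflection across the corresponding arc. On that arc $G'\ne0$, and $1+wG''/G'$ is purely imaginary.

For a boundary vertex $i$, let $w_i=g_q(p_i)$. Near $w_i$, a branch of $(G-q_i)^{\pi/(\pi-\kappa_i)}$ maps conformally onto one side of a segment. Thus $G''/G'$ has at most a simple pole at $w_i$, with residue $-\kappa_i/\pi$.

By reflection, $G''/G'$ is rational, has no other poles and vanishes at infinity. Therefore $\Lambda_q'(w)=-\pi^{-1}\sum_i\kappa_i/(w-w_i)$. Expanding at $0$ proves the claim. $\square$

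### 3.2 Recovery up to a conformal map

We measure the error modulo conformal maps by

$$\Delta(\tilde q,q)=\begin{cases}\|g_{\tilde q}-g_q\|_\infty,&d=2,\\[2pt] \inf_{M}\max_i|M(q_i)-\tilde q_i|,&d\ge3,\end{cases}$$

where $M$ ranges over Möbius transformations.

**Theorem 1.** Under Assumption 1 and model (1), for every $d\ge2$, $\sigma>0$ and $L$ there are estimators $\tilde q=\tilde q_n(y)\in\mathcal P_n(L)$ such that, for every $\varepsilon>0$,

$$\lim_{n\to\infty}\ \sup_{q\in\mathcal P_n(L)}\mathbb P_q\big(\Delta(\tilde q,q)>\varepsilon\big)=0 .$$

**Proof.** See Appendix A. $\square$

**Remark 1.** Averaging the shapes of the cells at one prescribed scale is not enough, since $\nabla f_q$ may oscillate at that scale. The proof uses many widely separated scales. A bounded gradient cannot oscillate at all of them.

### 3.3 The law of the conformal factor in the plane

By Lemma 5, it remains to estimate $\kappa(\varphi)$. For a triangle $T$, let $\varphi_T$ be the mean of $\varphi$ over its three vertices. Define

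$$\hat\kappa(\varphi)=\sum_ic_i\varphi(p_i)-\pi\sum_T\varphi_T-\sum_{T}\sum_{i\in T}\big(\varphi(p_i)-\varphi_T\big)y_{T,i}.$$

The true angles of each triangle sum to $\pi$. Hence, identically in $\varphi$,

$$\hat\kappa(\varphi)=\kappa(\varphi)+\sigma W_n(\varphi),\qquad W_n(\varphi)=-\sum_T\sum_{i\in T}\big(\varphi(p_i)-\varphi_T\big)\xi_{T,i}.\tag{3}$$

This identity involves no linearization. Let $I_n$ denote piecewise affine interpolation on the reference mesh. For real $\varphi$,

$$\operatorname{Var}W_n(\varphi)\asymp\|\nabla I_n\varphi\|_2^2 .\tag{4}$$

On an equilateral triangle of side $a$, the area is $\sqrt3a^2/4$ and $\sum_{i\in T}(\varphi(p_i)-\varphi_T)^2=a^2|\nabla I_n\varphi|^2/2$. For an equilateral mesh this gives

$$\operatorname{Var}W_n(\varphi)=\tfrac2{\sqrt3}\|\nabla I_n\varphi\|_2^2 .\tag{5}$$

We also need smoothing operators. Place $\bar\Omega$ inside a flat torus. Fix a real linear extension operator that preserves constants and is bounded in both the uniform and $H^1$ norms. Let $\Pi_mv$ be the $m$-th Fejér mean of the extension of $v$, restricted to $\bar\Omega$. Then

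$$\|\Pi_mv\|_\infty\le C\|v\|_\infty,\qquad\|\nabla\Pi_mv\|_2\le C\|\nabla v\|_2 .\tag{6}$$

For continuous $v$ we have $\Pi_mv\to v$ uniformly, and also in $H^1$ if $v\in H^1$. The range of $\Pi_m$ is a finite-dimensional space of smooth functions. Together with (4), this gives constants $C_m$, independent of $n$, such that

$$\|\nabla^2\Pi_mv\|_\infty\le C_m\|v\|_\infty,\qquad \mathbb E\sup_{\|v\|_\infty\le1}|W_n(\Pi_mv)|\le C_m.\tag{7}$$

Choose $L_n\to\infty$ so slowly that the estimator of Theorem 1 for $\mathcal P_n(L_n)$ satisfies $\sup_q\mathbb P_q(\Delta>1/L_n)\le1/L_n$. Then choose $m_n\to\infty$ so slowly that $C_{m_n}(h+1/L_n)\to0$.

**Algorithm 1** (Reconstructing a planar shape).

1. Compute the estimator $\tilde q$ of Theorem 1 for $\mathcal P_n(L_n)$, and put $\hat g=g_{\tilde q}$.
2. Put $\hat\Lambda_k=\hat\kappa\big(\Pi_{m_n}\overline{\hat g^{\,k}}\big)/(\pi k)$ and $\hat\Lambda(w)=\sum_{k=1}^n\hat\Lambda_kw^k$.
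3. Put $\hat f_n(x)=\int_0^{\hat g(x)}e^{\hat\Lambda(w)}dw$, and return $\hat q_i=\hat f_n(p_i)$.

The algorithm does not use the value of $L$. To describe its error, let $\zeta_k$ be independent circularly symmetric complex Gaussian variables with $\mathbb E|\zeta_k|^2=1$, and set

$$X(w)=\sum_{k\ge1}\frac{\zeta_k}{\sqrt k}\,w^k,\qquad\gamma^2=\frac{4\sigma^2}{\sqrt3\,\pi}.$$

**Theorem 2.** Let $d=2$ and $\sigma>0$, and assume Assumption 1 and model (1). Let $q^n\in\mathcal P_n^\circ(L)$ for some fixed $L$, and let $f_{q^n}$ converge uniformly to a map with conformal coordinates $(g,\Lambda)$.

(i) Every subsequence has a further subsequence along which $\hat\Lambda-\Lambda_{q^n}\Rightarrow\sigma Z$ and

$$\hat f_n\ \Rightarrow\ F,\qquad F(x)=\int_0^{g(x)}\exp\big(\Lambda(w)+\sigma Z(w)\big)\,dw .\tag{8}$$

The topologies are those of locally uniform convergence on $\mathbb D$ and $\Omega$. Here $Z=\sum_{k\ge1}Z_kw^k$ is a centered Gaussian holomorphic function, and for every finitely supported complex sequence $(a_k)$,

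$$\operatorname{Var}\Big(\operatorname{Re}\sum_ka_kZ_k\Big)\asymp\sum_k\frac{|a_k|^2}k .$$

(ii) Suppose the mesh is equilateral and $q^n$ is *asymptotically equilateral*, meaning that $n^{-1}\sum_{T,i}(\theta_{T,i}(q^n)-\pi/3)^2\to0$. Then the whole sequence converges, $g$ is the normalized Riemann map $g_0$, and $\sigma Z$ has the law of $\gamma X$.

**Proof.** See Appendix B. $\square$

**Remark 2.** Comparing (8) with (2), the reconstruction near $x$ is rotated by $\sigma\operatorname{Im}Z(g(x))$ and scaled by $\exp(\sigma\operatorname{Re}Z(g(x)))$. In case (ii), consider two points at hyperbolic distance $s$ in $\Omega$, with curvature $-1$. Summing the series for $X$ shows that the errors in their relative orientation and in their logarithmic relative scale each have variance $\gamma^2\log\cosh(s/2)$.

### 3.4 Optimality of the limit law

We now show that the distortion in Theorem 2(ii) is inherent in the data. Let $\Psi$ be the real vector space of complex polynomials $\psi$ with $\psi(z_0)=0$. Put

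$$f_\psi(z)=\int_{z_0}^ze^{\psi},\qquad q_i^\psi=f_\psi(p_i).$$

An edge with midpoint $z$ is multiplied by $e^{\psi(z)}(1+O(h^2))$ under $f_\psi$. For a counterclockwise triangle $T=(i,j,l)$, the change of angle is therefore

$$\delta^\psi_{T,i}:=\theta_{T,i}(q^\psi)-\theta_{T,i}(p)=\tfrac12\operatorname{Im}\big(\psi'(p_i)(p_l-p_j)\big)+O(h^2).\tag{9}$$

Each angle changes by $O(h)$, and there are $O(1/h)$ boundary vertices. Hence $q^\psi\in\mathcal P_n^\circ(L)$ for some $L=L(\psi)$ and all large $n$. On an equilateral mesh Theorem 2(ii) applies, and the limit $F$ of our estimator satisfies

$$\log\frac{F'}{F'(z_0)}=Y_\psi:=\psi+\gamma X\circ g_0 .$$

We use the following results of Hájek and Le Cam. A *loss* is a continuous nonnegative function with convex, centrally symmetric sublevel sets.

**Lemma 6** ([23, Theorem 9.3], [24, Theorem 3.11.5]). Let $\Psi$ carry an inner product. Suppose that, under $\mathbb P_{n,0}$, the finite-dimensional laws of the process $\log(d\mathbb P_{n,\psi}/d\mathbb P_{n,0})+\frac12\|\psi\|^2$ converge to those of a centered Gaussian process with covariance $\langle\psi,\chi\rangle$.

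(a) Let $(\mathbb Q_\psi)$ be a Gaussian shift family with Cameron–Martin norm $\|\psi\|$. If statistics $T_n\in\mathbb R^m$ converge in law under every $\psi$, then a single Markov kernel carries each $\mathbb Q_\psi$ to the corresponding limit law.

(b) Let $b_n(\psi)\in\mathbb R^m$ satisfy $b_n(\psi)-b_n(0)\to B\psi$ for a bounded linear map $B$. For all estimators $T_n$ and every loss $\ell$,

$$\sup_{I\subset\Psi\text{ finite}}\liminf_n\max_{\psi\in I}\mathbb E_\psi\,\ell\big(T_n-b_n(\psi)\big)\ge\int\ell\,d\mathcal N(0,BB^*).$$

**Theorem 3.** Under Assumption 1 and model (1), let the mesh be equilateral.

(i) Suppose statistics $T_n(y)\in\mathbb R^m$ converge in law under $q^\psi$ for every $\psi\in\Psi$. Then all these limit laws are obtained by applying one randomized map, independent of $\psi$, to the limit $F$ of Algorithm 1.

(ii) For all estimators $T_n(y)\in\mathbb C^m$ and every loss $\ell$,

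$$\sup_{I\subset\Psi\text{ finite}}\liminf_n\max_{\psi\in I}\mathbb E_{q^\psi}\,\ell\Big(T_n-\big(\Lambda_k(q^\psi)\big)_{k\le m}\Big)\ \ge\ \mathbb E\,\ell\Big(\big(\gamma\zeta_k/\sqrt k\big)_{k\le m}\Big).$$

For bounded $\ell$, Algorithm 1 attains equality.

**Proof.** By (9), an equilateral triangle $T$ of side $a$ contributes to $|\delta^\psi|^2$ the amount

$$\tfrac38a^2|\psi'|^2+O(h^3)=\tfrac{\sqrt3}2\int_T|\psi'|^2+O(h^3).$$

Summing and polarizing the leading term, we obtain

$$\frac{\delta^\psi\cdot\delta^\chi}{\sigma^2}\ \to\ \langle\psi,\chi\rangle:=\frac{\sqrt3}{2\sigma^2}\operatorname{Re}\int_\Omega\psi'\overline{\chi'} .$$

Under $q^0$, the log-likelihood ratio is $\delta^\psi\cdot\xi/\sigma-|\delta^\psi|^2/(2\sigma^2)$. Thus the hypothesis of Lemma 6 holds.

Write $\psi\circ g_0^{-1}=\sum_{k\ge1}\psi_kw^k$. Conformal invariance of the Dirichlet integral gives

$$\|\psi\|^2=\frac{\sqrt3\,\pi}{2\sigma^2}\sum_kk|\psi_k|^2=\frac2{\gamma^2}\sum_kk|\psi_k|^2 .$$

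This is the Cameron–Martin norm of $\gamma X\circ g_0$. Since $Y_\psi$ is a function of $F$, Lemma 6(a) proves (i).

By Lemma 4, $\Lambda_k(q^\psi)-\Lambda_k(q^0)\to\psi_k$. Polynomials are dense in the holomorphic Dirichlet space of the convex domain $\Omega$, by dilation and Runge's theorem. Hence the Gaussian law in Lemma 6(b) is that of $(\gamma\zeta_k/\sqrt k)_{k\le m}$. This proves the inequality in (ii), and Theorem 2(ii) gives attainment. $\square$

**Remark 3.** The information $\|\psi\|^2$ is a multiple of $\int_\Omega|f_\psi''/f_\psi'|^2$. Finiteness of this integral for a Riemann map characterizes curves of finite Loewner energy [25].

## 4 Application to network localization

Suppose now that, besides (1), the exact positions of a prescribed set $\mathcal A_n$ of anchors are known. Localization is *consistent* on a class of configurations if some estimator satisfies $\max_i|\hat q_i-q_i|\to0$ in probability, uniformly over the class.

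**Theorem 4.** Assume Assumption 1 and model (1), with $\sigma>0$ and $L>\max\{1,\sup_\Omega|x|\}$.

(i) Let $d=2$ and $|\mathcal A_n|\le k$. There is $c_k>0$, depending only on $k,\Omega,\alpha,L$, such that every estimator satisfies

$$\liminf_n\sup_{q\in\mathcal P_n(L)}\mathbb P_q\Big(\inf_S\max_i|S\hat q_i-q_i|\ge c_k\min\{\sigma,1\}\Big)\ge\frac14,$$

where $S$ ranges over all similarities.

(ii) Let $d=2$. Suppose that $\min_{i\in\mathcal A_n}|p_i-x|\to0$ for every $x$ in some infinite compact subset of $\Omega$. Then localization is consistent on $\mathcal P_n(L)$.

(iii) Let $d\ge3$ and $|\mathcal A_n|=d+1$. Then localization is consistent on the set of $q\in\mathcal P_n(L)$ whose anchors span a simplex of volume at least $1/L$.

**Proof.** (i) In this part constants may depend on $k$. Let $P$ be a monic polynomial of degree $k+2$ whose roots lie in $\bar\Omega$ and include $p_i$ for all $i\in\mathcal A_n$. Put $q_i=p_i+tP(p_i)$, where $t=c_0\min\{\sigma,1\}$.

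For small $c_0$, both $p$ and $q$ belong to $\mathcal P_n(L)$, and they have the same anchor positions. As in (9), each angle changes by at most $Cth$, so $|\theta(q)-\theta(p)|\le Ct$. After decreasing $c_0$, the two laws of $y$ are at total variation distance at most $1/2$.

Suppose that one configuration $\hat q$ has similar copies within $\varepsilon=c_1t$ of both $p$ and $q$. The two copies have comparable diameters. Hence some similarity $S$ satisfies

$$\sup_{z\in\Omega}|S(z)-z-tP(z)|\le C(\varepsilon+h).$$

If $S$ preserves orientation, the left side is at least $ct$, because $P$ ranges over a compact set of nonaffine polynomials. Otherwise it is at least $c-Ct$. Both cases are impossible for small $c_0,c_1$ and large $n$. The two success events are therefore disjoint, and one of the two failure probabilities is at least $1/4$.

(ii), (iii) In the estimator of Appendix A, add the largest anchor mismatch to the criterion (12). Then both this mismatch and $D_n(\tilde q,q)$ tend to zero in probability, uniformly in $q$. By the compactness argument at the end of Appendix A, it suffices to consider uniform limits $f,\tilde f$ that satisfy (13) and agree at all limits of anchors, and to prove $f=\tilde f$.

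In case (ii), $f=G\circ g$ and $\tilde f=\tilde G\circ g$ with the same $g$. The functions $G$ and $\tilde G$ agree on an infinite compact subset of $\mathbb D$, so they are equal.

In case (iii), $\tilde f=M\circ f$, where $M$ is an orientation-preserving Möbius transformation fixing $d+1$ affinely independent points. Conjugate $M$ by an inversion centered at one of them. The result is an orientation-preserving similarity fixing $d$ affinely independent points, which is the identity. $\square$

**Remark 4.** In (ii), the number of anchors may grow arbitrarily slowly, and their reference positions may all lie in an arbitrarily small fixed disc. Within this model, consistent planar localization can therefore be achieved with a given anchor budget if and only if that budget tends to infinity.

## 5 Conclusion

For well-shaped meshes of bounded distortion, angles measured with any fixed Gaussian noise determine a large network up to a conformal map. In the plane this ambiguity persists as $n\to\infty$. For outlines of bounded total turning we have described the remaining error as a random locally conformal map, and for asymptotically equilateral lattices we have found its optimal law.

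Several questions are not settled here. The estimators are centralized, and Theorem 1 comes with no rate. Theorem 2 concerns the interior of the network. On irregular meshes we do not know the optimal covariance. For $d\ge3$, we do not know whether the Möbius factor can be recovered without anchors.

## References

[1] G. Jing, G. Zhang, H. W. J. Lee, L. Wang. Angle-based shape determination theory of planar graphs with application to formation stabilization. *Automatica* 105, 2019. arXiv:1803.04276.

[2] S. Zhao, D. Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. *IEEE Trans. Automat. Control* 61, 2016.

[3] L. Chen, M. Cao, C. Li. Angle rigidity and its usage to stabilize planar formations. arXiv:1908.01542.

[4] G. Jing, C. Wan, R. Dai. Angle-based sensor network localization. arXiv:1912.01665.

[5] J. Huang, G. Jing, K. Zhao, Y. Song. Equivalent graphical conditions for angle rigidity and angle-based network localization. arXiv:2611.02764.

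[6] J. F. Presenza, L. J. Colombo, J. I. Giribet, I. Mas. Angle rigidity for pose estimation in time-varying multi-robot networks. arXiv:2604.11754.

[7] F. Dümbgen, M. El Helou, A. Scholefield. Realizability of planar point embeddings from angle measurements. arXiv:2005.04469.

[8] P. Barooah, J. P. Hespanha. Error scaling laws for linear optimal estimation from relative measurements. *IEEE Trans. Inform. Theory* 55, 2009.

[9] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. *Math. Stat. Learn.* 1, 2018.

[10] S. Finsterwalder. Die Fehlergesetze gleichförmiger gestreckter Dreiecksketten. *Sitzungsber. Bayer. Akad. Wiss.*, 1933.

[11] F. Ackermann. On the theoretical accuracy of planimetric block triangulation. *Photogrammetria* 21, 1966.

[12] P. Meissl. Strength analysis of two-dimensional angular Anblock networks. *Manuscripta Geodaetica* 1, 1976.

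[13] M. Czajkowski, C. Coulais, M. van Hecke, D. Z. Rocklin. Conformal elasticity of mechanism-based metamaterials. *Nature Commun.* 13, 2022.

[14] J. Neyman, E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.

[15] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[16] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[17] J. R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.* 95, 1985.

[18] T. A. Driscoll, L. N. Trefethen. *Schwarz–Christoffel Mapping*. Cambridge University Press, 2002.

[19] R. Sawhney, K. Crane. Boundary first flattening. *ACM Trans. Graph.* 37, 2017.

[20] J. Najnudel, E. Paquette, N. Simm. Secular coefficients and the holomorphic multiplicative chaos. *Ann. Probab.* 51, 2023.

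[21] T. Iwaniec, G. Martin. *Geometric Function Theory and Non-linear Analysis*. Oxford University Press, 2001.

[22] K. Astala, T. Iwaniec, G. Martin. *Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane*. Princeton University Press, 2009.

[23] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[24] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[25] Y. Wang. Equivalent descriptions of the Loewner energy. *Invent. Math.* 218, 2019.

## Appendix A: Proof of Theorem 1

We first define local statistics and prove three lemmas about them.

Let $\rho\ge0$ be smooth and radial, supported in the open unit ball, with integral $1$. Put $\rho_r(x)=r^{-d}\rho(x/r)$. For $q\in\mathcal P_n(L)$, let $A=\nabla f_q$, extended by zero outside $\Omega$. Define

$$A_r=A*\rho_r,\qquad s_r=\|A\|^2*\rho_r,\qquad\Gamma_r[q]=\frac{A_r^TA_r}{s_r}.$$

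We use $\Gamma_r[q](x)$ only when $B(x,r)\subset\Omega$. At such points $L^{-2}\le s_r\le L^2$, $\|\Gamma_r[q]\|\le1$ and $A_r=\nabla(f_q*\rho_r)$.

**Lemma 7.** Let $N\ge1$, $r=Nh$ and $B(x,r)\subset\Omega$. Suppose the angles of $q,\tilde q\in\mathcal P_n(L)$ differ by at most $\varepsilon$ on the cells meeting $B(x,r)$. Then

$$\|\Gamma_r[q](x)-\Gamma_r[\tilde q](x)\|\le CN^d\varepsilon .$$

**Proof.** All triangle angles are bounded away from $0$ and $\pi$. By the law of sines, the ratios of edge lengths within a cell agree in $q$ and $\tilde q$ up to $C\varepsilon$. Thus $\tilde A^T\tilde A=\lambda^2A^TA+O(\varepsilon)$ on that cell, with $\lambda\asymp1$. Both determinants are positive, so polar decomposition places $\tilde AA^{-1}$ within $C\varepsilon$ of an element of $\mathrm{CO}(d)$.

For two cells sharing a facet, the matrices $\tilde AA^{-1}$ agree on a hyperplane. The two elements of $\mathrm{CO}(d)$ therefore differ by at most $C\varepsilon$.

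At most $CN^d$ cells meet the open ball, and they are connected through facets. Hence $\tilde A=QA+O(N^d\varepsilon)$ throughout the ball, for a single $Q\in\mathrm{CO}(d)$ with $\|Q\|\asymp1$. Replacing $A$ by $QA$ leaves $\Gamma_r$ unchanged, and the claim follows. $\square$

**Lemma 8.** For every integer $J\ge2$ there are numbers $1=N_1<\dots<N_{J+1}$, independent of $n$ and satisfying $N_{j+1}\ge JN_j$, with the following property. Put

$$r_j=N_jh,\qquad\Omega_n=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>2r_{J+1}\},\qquad U_j[q]=\Gamma_{r_j}[q]*\rho_{r_{j+1}}.\tag{10}$$

For $1\le j\le J$ there are estimators $\hat U_j$ such that

$$\sup_{q\in\mathcal P_n(L)}\mathbb E_q\|\hat U_j-U_j[q]\|^2_{L^2(\Omega_n)}\le CJ^{-2}.\tag{11}$$

**Proof.** Suppose $N_j$ has been chosen. By Lemma 7, each entry of $\Gamma_{r_j}[q](x)$ is a bounded Lipschitz function of at most $CN_j^d$ angles, with Lipschitz constant at most $CN_j^d$.

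Extend this function to the cube of all angle values in $[0,\pi]$ by McShane's formula. Approximate the extension within $1/J$ by a Bernstein polynomial. Its degree and coefficients are bounded independently of $x$ and $n$, and both constructions are measurable in $x$.

In each monomial, replace every power $\theta_{T,i}^k$ by $\sigma^k\mathrm{He}_k(y_{T,i}/\sigma)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. This variable has expectation $\theta_{T,i}^k$. By independence of the measurements, we obtain an estimator $\hat\Gamma(x)$ whose entries have bias at most $1/J$. Their variances are at most some $v_j<\infty$ that is independent of $x$, $q$ and $n$.

The variables $\hat\Gamma(x)$ and $\hat\Gamma(x')$ are independent when $|x-x'|>2r_j+2h/\alpha$. At every point of $\Omega_n$, the entries of $\hat U_j=\hat\Gamma*\rho_{r_{j+1}}$ therefore have bias at most $1/J$ and variance at most $Cv_j(N_j/N_{j+1})^d$. Choose $N_{j+1}\ge JN_j$ so large that this variance is at most $J^{-2}$. $\square$

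From now on, let $J=J_n\to\infty$ so slowly that $r_{J+1}\to0$. Put

$$D_n(\tilde q,q)=\max_{j\le J}\|U_j[\tilde q]-U_j[q]\|_{L^2(\Omega_n)} .$$

The estimator $\tilde q$ is the first element of a fixed countable dense subset of $\mathcal P_n(L)$ that comes within $1/n$ of the infimum of the continuous criterion

$$\mathcal C(q')=\max_{j\le J}\|\hat U_j-U_j[q']\|_{L^2(\Omega_n)}.\tag{12}$$

For the true configuration, (11) gives $\mathbb E_q\,\mathcal C(q)^2\le C/J$. Hence $D_n(\tilde q,q)\le2\mathcal C(q)+1/n$ tends to zero in probability, uniformly in $q$. The rest of the argument is deterministic.

**Lemma 9.** Let $q^n,\tilde q^n\in\mathcal P_n(L)$ satisfy $D_n(\tilde q^n,q^n)\to0$ along a sequence of $n$. Suppose $f_{q^n}\to f$ and $f_{\tilde q^n}\to\tilde f$ uniformly. Then

$$\nabla\tilde f\,(\nabla f)^{-1}\in\mathrm{CO}(d)\quad\text{almost everywhere in }\Omega.\tag{13}$$

**Proof.** We suppress the index $n$ and mark quantities belonging to $\tilde q$ with a tilde.

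*Step 1: a scale without oscillation.* Define

$$\omega_j(x)^2=\int\|A_{r_j}(x')-A_{r_j}(x)\|^2\rho_{r_{j+1}}(x-x')\,dx' .$$

Let $\mathcal F$ be the Fourier transform, normalized so that $\mathcal F\rho(0)=1$. By Plancherel's theorem,

$$\|\omega_j\|_2^2\le C\int\|\mathcal FA(\eta)\|^2\,|\mathcal F\rho(r_j\eta)|^2\big(1-\mathcal F\rho(r_{j+1}\eta)\big)\,d\eta .$$

The multiplier is at most $C\min\{1,(r_j|\eta|)^{-2}\}\min\{1,(r_{j+1}|\eta|)^2\}$. Fix $\eta$ and sum over $j$. The terms with $r_{j+1}|\eta|\le1$ are dominated by a geometric series, as are those with $r_j|\eta|\ge1$. At most one other term remains.

Thus $\sum_j\|\omega_j\|_2^2\le C$, and likewise for $\tilde\omega_j$. Some $j\le J$ therefore satisfies

$$\|\omega_j\|_2^2+\|\tilde\omega_j\|_2^2\le C/J .$$

Fix this $j$, and write $r=r_j$ and $r'=r_{j+1}$.

*Step 2: conformality at this scale.* On $\Omega_n$, definition (10) gives

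$$U_j[q]=\tau A_r^TA_r+O(\omega_j),\qquad\tau=s_r^{-1}*\rho_{r'}\in[L^{-2},L^2].$$

Since $D_n\to0$, it follows that $\tau A_r^TA_r-\tilde\tau\tilde A_r^T\tilde A_r\to0$ in $L^2(\Omega_n)$.

We have $|f_q*\rho_r-f_q|\le Lr$. Lemma 1 with test function $\rho_{r'}(x-\cdot)$ gives

$$|(\det A_r-\det A)*\rho_{r'}|\le Cr/r'\le C/J\quad\text{on }\Omega_n .$$

Also $|\det A_r-(\det A_r)*\rho_{r'}|\le C\omega_j$. Therefore $\det A_r\ge L^{-d}-C(\omega_j+1/J)$ on $\Omega_n$, and the analogous bound holds for $\tilde A_r$.

By compactness, the distance from $(A_r,\tilde A_r)$ to the set

$$\mathcal K=\{(E,\tilde E):\ \|E\|,\|\tilde E\|\le L,\ \ \det E,\det\tilde E\ge L^{-d},\ \ \tilde EE^{-1}\in\mathrm{CO}(d)\}$$

tends to zero in measure on $\Omega$.

*Step 3: passage to the limit.* Put $\mathfrak m(E,\tilde E)=(\tilde E\operatorname{adj}E,\ \det E,\ \det\tilde E)$. Each entry is the determinant of $d$ rows taken from $E$ and $\tilde E$. The mollified maps converge locally uniformly to $f$ and $\tilde f$. By Lemma 1, $\mathfrak m(A_r,\tilde A_r)$ converges weakly to $\mathfrak m(\nabla f,\nabla\tilde f)$.

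If $\tilde E=\lambda RE$ with $R\in\mathrm{SO}(d)$ and $t=\det E$, then $\mathfrak m(E,\tilde E)=(\lambda tR,t,\lambda^dt)$. Hence $\mathfrak m(\mathcal K)$ lies in

$$\{(B,t,\tilde t):\ t,\tilde t\ge L^{-d},\ \ \|B\|\le t^{1-1/d}\,\tilde t^{\,1/d}\}.$$

This set is closed and convex, because the weighted geometric mean is concave. By Step 2 and bounded convergence, the distance from $\mathfrak m(A_r,\tilde A_r)$ to it tends to zero in $L^1$. The weak limit therefore lies in it almost everywhere.

For $Q=\nabla\tilde f(\nabla f)^{-1}$, this says that $\det Q>0$ and $\|Q\|^d\le\det Q$. All singular values of $Q$ are then equal, which proves (13). $\square$

**Proof of Theorem 1.** It suffices to find, for each $\varepsilon>0$, a number $\delta>0$ such that $D_n\le\delta$ implies $\Delta\le\varepsilon$ for all large $n$. If there were none, there would be a sequence of pairs with $D_n\to0$ and $\Delta>\varepsilon$. Pass to a subsequence with uniform limits $f,\tilde f$. By Lemma 9, these limits satisfy (13).

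For $d=2$, (13) gives $\bar\partial f/\partial f=\bar\partial\tilde f/\partial\tilde f$. By Lemmas 2 and 4, $g_{q^n}$ and $g_{\tilde q^n}$ have the same uniform limit, so $\Delta\to0$.

For $d\ge3$, the maps $f$ and $\tilde f$ are bi-Lipschitz, and Lemma 3 gives $\tilde f=M\circ f$. Since $\tilde f$ is bounded, $M$ has no pole on $f(\bar\Omega)$. It is thus uniformly continuous near that set, and again $\Delta\to0$. Both cases contradict $\Delta>\varepsilon$. $\square$

## Appendix B: Proof of Theorem 2

Write $g_n=g_{q^n}$ and $\Pi=\Pi_{m_n}$. By Lemma 4, $g_n\to g$ uniformly. The classes $\mathcal P_n(L)$ increase with $L$. Hence, for large $n$, we have $\|\hat g-g_n\|_\infty\le1/L_n$ with probability at least $1-1/L_n$.

*Step 1: reduction to a Gaussian term.* By Lemma 5 and (3),

$$\pi k\big(\hat\Lambda_k-\Lambda_k(q^n)\big)=\kappa\big(\Pi\overline{\hat g^{\,k}}-\bar g_n^{\,k}\big)+\sigma W_n\Big(\Pi\big(\overline{\hat g^{\,k}}-\bar g_n^{\,k}\big)\Big)+\sigma W_n\big(\Pi\bar g_n^{\,k}\big).\tag{14}$$

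Since $\sum_i|\kappa_i|\le L$, the first term is bounded by a constant, uniformly in $k$. For each fixed $k$ it tends to zero in probability, by (6) and the uniform convergence $\Pi\bar g^{\,k}\to\bar g^{\,k}$.

The modulus of the second term is at most

$$\sigma k\,\|\hat g-g_n\|_\infty\sup_{\|v\|_\infty\le1}|W_n(\Pi v)| .$$

By (7) and $C_{m_n}/L_n\to0$, this is $k$ times a single variable that tends to zero in probability. No independence between $\hat g$ and $W_n$ is needed here.

Divide (14) by $\pi k$, multiply by $w^k$ and sum over $k\le n$. The omitted tail of $\Lambda_{q^n}$ is negligible, since $|\Lambda_k(q^n)|\le L/(\pi k)$. We conclude that

$$\hat\Lambda-\Lambda_{q^n}-\sigma Z^n\to0\tag{15}$$

in probability, locally uniformly on $\mathbb D$, where

$$Z^n(w)=\sum_{k\le n}Z^n_kw^k,\qquad Z_k^n=\frac{W_n(\Pi\bar g_n^{\,k})}{\pi k}.$$

The map $g_n$ is deterministic, so $Z^n$ is exactly Gaussian and centered.

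*Step 2: covariance bounds.* The interpolation estimate and (7) give

$$\|\nabla(I_n\Pi v-\Pi v)\|_2\le ChC_{m_n}\|v\|_\infty=o(1)\,\|v\|_\infty .\tag{16}$$

By Lemma 2, $\|\nabla(g_n^k)\|_2^2\le Ck$. Combining this with (4), (6) and (16) yields $\mathbb E|Z_k^n|^2\le C/k$ for all $k$ and large $n$. Thus $\mathbb E\sup_{|w|\le r}|Z^n(w)|$ is bounded for each $r<1$. By Montel's theorem the laws of $Z^n$ are tight, and every limit $Z$ is centered and Gaussian.

For a finitely supported sequence $(a_k)$, put

$$u(w)=\operatorname{Re}\sum_k\frac{a_k\bar w^k}{\pi k},\qquad\text{so that}\qquad\int_{\mathbb D}|\nabla u|^2=\sum_k\frac{|a_k|^2}{\pi k}.$$

For large $n$ we have $\operatorname{Re}\sum_ka_kZ_k^n=W_n(\Pi(u\circ g_n))$. By (6) and Lemma 2,

$$\|\nabla\Pi(u\circ g_n)\|_2^2\le C\|\nabla u\|_2^2 .$$

On the other hand, $\Pi(u\circ g_n)\to u\circ g$ uniformly. Lower semicontinuity of the Dirichlet integral gives

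$$\liminf_n\|\nabla\Pi(u\circ g_n)\|_2^2\ge\|\nabla(u\circ g)\|_2^2\ge c\|\nabla u\|_2^2 .$$

Together with (4) and (16), these inequalities prove the covariance bounds in (i).

By (15) and Lemma 4, $(\hat g,\hat\Lambda)\Rightarrow(g,\Lambda+\sigma Z)$ along the chosen subsequence. Since $g$ maps compact subsets of $\Omega$ to compact subsets of $\mathbb D$, the continuous mapping theorem gives (8). This proves (i).

*Step 3: the equilateral case.* The first paragraph of the proof of Lemma 7 shows that, on each triangle, $|\bar\partial f_{q^n}|$ is at most a constant times the largest deviation of its angles from $\pi/3$. Hence $\|\bar\partial f_{q^n}\|_2\to0$. The limit map is holomorphic, so $g=g_0$.

We claim that $g_n\to g_0$ in $H^1(\Omega)$. Write $f_{q^n}=G_n\circ g_n$, fix $r<1$, and let $\Omega^r=\{|g_0|\le r\}$. By Lemma 4, $|G_n'\circ g_n|$ is bounded below on $\Omega^r$ for large $n$. Therefore $\int_{\Omega^r}|\bar\partial g_n|^2\to0$. On the complement, quasiconformality gives

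$$\limsup_n\int_{\Omega\setminus\Omega^r}\|\nabla g_n\|^2\le C\limsup_n\operatorname{area}\big(g_n(\Omega\setminus\Omega^r)\big)\le C(1-r^2).$$

Letting $r\to1$ shows that $\|\bar\partial g_n\|_2\to0$. The area formula gives $\|\partial g_n\|_2^2-\|\bar\partial g_n\|_2^2=\pi=\|\partial g_0\|_2^2$. Thus the Dirichlet integrals converge, and weak convergence in $H^1$ becomes strong convergence.

It follows that $u\circ g_n\to u\circ g_0$ in $H^1$. By (6), also $\Pi(u\circ g_n)\to u\circ g_0$ in $H^1$. Using (5), (16) and conformal invariance, we obtain

$$\sigma^2\operatorname{Var}\Big(\operatorname{Re}\sum_ka_kZ_k^n\Big)\ \to\ \frac{2\sigma^2}{\sqrt3}\sum_k\frac{|a_k|^2}{\pi k}=\frac{\gamma^2}2\sum_k\frac{|a_k|^2}k .$$

The right side is the variance of $\operatorname{Re}\sum_ka_k\gamma\zeta_k/\sqrt k$. Every subsequential limit $\sigma Z$ therefore has the law of $\gamma X$, which proves (ii). $\square$
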